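# Many Preferences, Few Runs: Adaptive Portfolios of Near-Linear Size from Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed portfolio of LLMs that is near-optimal for every weighting of $d$ rewards can be exponentially large in $d$. We show that the exponential cost disappears when the portfolio is built in rounds for one user, who ranks the policies of each round. The algorithm samples weights from the current posterior, fine-tunes them in parallel, and asks for a ranking.

Suppose that reward profiles are bounded and observed, rankings are sufficiently accurate, and the user is drawn from a known but arbitrary population. Then $\tilde O(1/\varepsilon)$ rounds of $\tilde O(d/\varepsilon^2)$ runs come within $\varepsilon$, in expectation, of fine-tuning on the user's true weights. The fine-tuning procedure need not be optimal. For log-concave populations and exact rankings, $d\cdot\mathrm{polylog}(d/\varepsilon)$ runs in $\mathrm{polylog}(d/\varepsilon)$ rounds suffice for 99% of users. In both results the dependence on $d$ is optimal up to logarithmic factors.

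## 1 Introduction

Multi-objective alignment fine-tunes a language model on a weighted sum of $d$ rewards. A developer usually cannot name the right weights, but can compare the models they produce. Kim et al. (2026) address this with PALM, which builds a portfolio containing a near-optimal policy for every weight vector. The developer inspects the portfolio and chooses from it.

PALM's size bound is exponential in $d$, and no fixed portfolio avoids this in general (Theorem 4.1). Each member costs a training run and a human review. Training candidates one at a time, guided by feedback, could save runs, but it replaces parallel training with a long sequence of jobs. This leads to our question:

> *Can a developer who only ranks trained models find a near-optimal one with about $d$ fine-tuning runs, in few parallel rounds?*

The answer is yes, and the algorithm is simple. Its first round is the Random baseline of Kim et al. Each later round repeats that baseline with weights drawn from the posterior given the rankings so far.

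The proof uses a dichotomy. Policies that are adjacent in a long ranking are nearly tied, so their differences give approximate linear equations for the weights. If these equations involve the directions that matter, the posterior contracts. If they do not, some member of the batch is already about as good as the user's own policy. A spectral potential measures both cases on one scale.

We obtain three results. Throughout, $\tilde O$ hides powers of $\log(d/\varepsilon)$.

1. For any known population and any fine-tuning procedure, $\tilde O(d/\varepsilon^3)$ runs in $\tilde O(1/\varepsilon)$ rounds give expected gap $\varepsilon$. The user may misjudge values by up to about $\varepsilon/(\sqrt d\log d)$ (Theorem 3.3).
2. For log-concave populations and exact rankings, the dependence on $1/\varepsilon$ becomes polylogarithmic at constant failure probability (Theorem 3.6). This covers the Dirichlet$(1)$ test weights used by Kim et al.
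3. If a finite portfolio with known profiles is given and rankings are exact, the first bound holds for every individual user (Corollary 3.7).

Section 4 shows that interaction, feedback richer than a single favorite, and $\tilde\Omega(d)$ runs are all necessary. Our results concern the search for one user's model. They do not shrink a fixed portfolio meant to serve all users. We count runs, rounds and comparisons, and do not count the computation needed to sample a posterior.

## 2 Related work

**Portfolios.** We use the objective and the policy oracle of Kim et al. (2026). Their portfolio has size at most $d(2+\frac6\mu\log\frac1\alpha)^{d-1}$ for tolerances $\mu,\alpha$, and is built without user feedback.

**Comparisons between policies.** Shao et al. (2023) find a near-optimal policy with $O(d\log(d/\varepsilon))$ comparisons and $O(d^2)$ calls to an exact solver. They run binary searches over lotteries between policies, which converts comparisons into numerical values. We show the user only ordinary outputs of the fine-tuning procedure. The same distinction between artificial and real alternatives appears in interactive regret minimization (Nanongkai et al., 2012; Xie et al., 2019).

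The closest guarantees for real alternatives build on the inference dimension of Kane et al. (2017). Cohen-Addad et al. (2025) find the best of $N$ listed points of conic dimension $k$ with $O(k\log k\log N)$ comparisons, in $O(\log N)$ sorting stages. Zilberstein et al. (2026) adapt this method to policy optimization.

In our setting $k$ and $\log N$ can both be of order $d$. The bound is then about $d^2$ comparisons in about $d$ stages, and the method needs the full list. At fixed accuracy we reduce these figures to $\tilde O(d)$ and $\mathrm{polylog}(d)$. For a random user we also need no list. The earlier methods have a better dependence on $1/\varepsilon$ than our bound for general populations.

**Techniques.** The algorithm is batched Thompson (1933) sampling, which Roijers et al. (2017) used for interactive multi-objective bandits. Charging regret to a decrease in uncertainty follows Russo and Van Roy (2016). We also use leave-one-out leverage scores (Cohen et al., 2015) and the classical dyadic decomposition of partial sums. Our counting lower bounds are in the style of Fournier and Teytaud (2011). To our knowledge, the potential and the way it is coupled to rankings are new.

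## 3 Adaptive portfolios for multi-objective alignment

### 3.1 Problem setup

Let $d\ge2$, let $\Pi$ be any policy class, and let $f$ be any regularizer. The *profile* $p(\pi)\in\mathbb R^d$ of a policy has coordinates $\mathbb E_{x,\,y\sim\pi(x)}[r_i(x,y)]-f(\pi)$. For $w$ in the simplex $\Delta_d$, the alignment objective is
$$J_w(\pi)=w\cdot p(\pi).$$
We scale so that all profiles lie in $[-1,1]^d$, and we identify a policy with its profile. As in PALM, the profile of a trained policy is observed.

A *policy oracle* $\mathcal A$ maps a weight vector to a policy, possibly at random, with independent randomness in each call. One call is one *run*. We assume nothing about its quality.

The user's weight vector $w^*$ is hidden. It is drawn from a known distribution $\mu$ on $\Delta_d$, the *population*.

**Definition 3.1 (Ranking with noise $\eta$).** Shown policies $q_1,\dots,q_m$, the user sorts them by decreasing $w^*\cdot q_i+\xi_i$ and reports only the order. The $\xi_i$ are fresh independent draws from a known distribution on $[-\eta,\eta]$. Ties are broken uniformly at random. Rankings are *exact* if $\eta=0$.

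**Definition 3.2 (Gap).** Let $p^*=\mathcal A(w^*)$ be the result of a separate run on the true weights. This run is never observed. The *gap* of an output $\hat p$ is $(w^*\cdot p^*-w^*\cdot\hat p)_+$.

For an optimal oracle, this is the usual additive gap to $\max_\pi J_{w^*}(\pi)$.

**Goal.** We want a small gap with few runs and few rounds. All runs within a round are launched together.

### 3.2 Portfolio algorithm

> **Algorithm 1: RankAndResample$(m,T)$**
>
> 1. Set $\mu_0=\mu$.
> 2. For $t=1,\dots,T$:
>    - draw $w_1,\dots,w_m$ independently from $\mu_{t-1}$;
>    - train $q_i=\mathcal A(w_i)$ for all $i$;
>    - have the user rank the batch, and call its top policy the *winner*;
>    - let $\mu_t$ be the posterior of $w^*$ given all rankings so far.
> 3. Have the user rank the $T$ winners, and return the top one.

With exact rankings and a Dirichlet$(1)$ population, $\mu_t$ is the uniform distribution on a polytope. Write
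$$\mathcal E(m,T)=\frac{(\log d)^{3/2}\log m}{T}+\sqrt{\frac dm}\,\log d .$$
The letter $C$ denotes an absolute constant that may change between occurrences.

**Theorem 3.3.** *For every population and every policy oracle, if $\eta\le1/\sqrt m$, the expected gap of Algorithm 1 is at most $C\,\mathcal E(m,T)$. In particular, expected gap $\varepsilon$ is reached with*
$$m=O\!\left(\frac{d\log^2d}{\varepsilon^2}\right),\qquad T=O\!\left(\frac{(\log d)^{3/2}\log(d/\varepsilon)}{\varepsilon}\right).$$

**Remark 3.4 (Imperfect oracle).** Kim et al. propose measuring quality against what the available fine-tuning procedure achieves. Theorem 3.3 does this literally. The procedure may stop at local optima, vary across seeds, or sometimes fail.

The theorem follows from a localized statement. A *frame of width $\rho$* consists of a set $X\subseteq\Delta_d$, a set $Y$ of profiles, and a point $z\in\mathbb R^d$ such that
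$$|w\cdot(p-z)|\le\rho\qquad\text{for all }w\in X,\ p\in Y.$$

**Proposition 3.5.** *Condition on any history of Algorithm 1. Fix a frame $(X,Y,z)$ of width $\rho>0$, and suppose $\eta\le\rho/\sqrt m$. Then there is a round among the next $T$, together with functions $u:X\to[0,\infty]$, $v:Y\to[0,\infty]$ and a map $q$ from $Y$ to that round's batch, such that*
$$|w\cdot(p-q(p))|\le\rho\,\big(u(w)+v(p)\big)\qquad\text{for all }w\in X,\ p\in Y,$$
$$\mathbb E\big[\min\{1,u(w^*)+v(p^*)\}\,\mathbf 1_{X\times Y}(w^*,p^*)\big]\le C\,\mathcal E(m,T).$$
*The three maps depend only on the history through that round and on auxiliary randomness that does not change the posterior.*

All proofs are in the appendices.

### 3.3 Extensions to high accuracy and to every user

For log-concave populations, Proposition 3.5 can be used to halve the width of a frame repeatedly. The algorithm itself is unchanged.

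**Theorem 3.6.** *Let $\mu$ be log-concave, let rankings be exact, and let the oracle be arbitrary. Let $\varepsilon,\delta\in(0,\frac12)$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. If*
$$m\ge C\,d\log^2d\cdot(L/\delta)^6\qquad\text{and}\qquad T\ge C\,L\,(L/\delta)^3(\log d)^{3/2}\log m,$$
*then the gap of Algorithm 1 is at most $\varepsilon$ with probability at least $1-\delta$.*

When the candidates are known in advance, no population is needed.

**Corollary 3.7.** *Let $\mathcal P$ be any finite set of policies with known profiles, and let rankings be exact. There is a randomized protocol that shows $\tilde O(d/\varepsilon^3)$ members of $\mathcal P$ in $\tilde O(1/\varepsilon)$ rounds and returns $\hat p\in\mathcal P$ with*
$$\mathbb E\Big[\max_{p\in\mathcal P}w\cdot p-w\cdot\hat p\Big]\le\varepsilon\qquad\text{for every user }w\in\Delta_d.$$

So at fixed accuracy, an exponentially large PALM portfolio can be searched by inspecting $\tilde O(d)$ of its members. An exact ranking of $m$ policies costs $O(m\log m)$ pairwise comparisons, so the number of comparisons is also $\tilde O(d)$.

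## 4 Lower bounds

In this section rankings are exact, and a protocol may show and return only policies that it has trained.

**Theorem 4.1.** *For every large enough $d$ there is an instance with a log-concave population and an optimal oracle on which the following holds. Let $\varepsilon\le1/100$, and consider a method whose gap is at most $\varepsilon$ with probability at least $1/2$.*

1. *If it is a fixed portfolio, its size is $(1/\varepsilon)^{\Omega(d)}$.*
2. *If it makes $N$ runs, then $N\log(2N)=\Omega(d\log(1/\varepsilon))$.*
3. *If it uses $T$ rankings of at most $m$ policies each, then $T\log m=\Omega(\log(1/\varepsilon))$.*
4. *If the user reports only the favorite of each such list, then $T\log m=\Omega(d\log(1/\varepsilon))$.*

*Moreover, for each $\varepsilon\le1/800$ there is a randomized oracle for which expected gap at most $\varepsilon$ requires $\Omega(d/(\varepsilon\log d))$ runs.*

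Thus, at constant $\delta$, Theorem 3.6 is optimal in both runs and rounds up to powers of $\log(d/\varepsilon)$. A polynomial dependence on $1/\varepsilon$ in the run count of Theorem 3.3 is unavoidable.

The last result shows that Corollary 3.7 needs known profiles.

**Theorem 4.2.** *Suppose that a protocol accesses $\Pi$ only through an optimal oracle. If its gap is below $1/20$ with probability at least $1/2$ for every instance and every user, then it makes $e^{\Omega(d)}$ runs.*

## 5 Conclusion

For a user drawn from a known population, and at fixed accuracy, polylogarithmically many rounds of accurate rankings reduce the number of fine-tuning runs from exponential to near-linear in $d$. For general populations, the optimal number of runs lies between about $d/\varepsilon$ and $d/\varepsilon^3$, and we have not closed this gap. We did not optimize constants or run experiments.

## Appendix A: Omitted proofs

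### A.1 Conventions and tools

For the analysis, we add a *shadow ranking* to each round. This is the ranking of the same batch by an imaginary user, drawn independently from the posterior at the start of the round and given its own noise. Including shadow rankings in the history does not change the posterior.

Given the history before a round, the pairs
$$(w^*,p^*),\ (w_1,q_1),\ \dots,\ (w_m,q_m)$$
are independent and identically distributed. Hence the batch with its shadow ranking has the same law as the batch with its true ranking. Moreover, the batch with its shadow ranking is independent of $(w^*,p^*)$. Expectations in A.2 and A.3 are conditional on the history before the round.

Set
$$k=\lceil4\log_2d\rceil,\qquad\sigma=\frac k{k+1},\qquad\ell=1+\lfloor\log_2m\rfloor,$$
and assume $m\ge16$. Write $s_j(M)$ for the singular values of $M$.

Horn's inequality (Horn and Johnson, 1991, §3.3) gives
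$$\sum_js_j(M_1M_2M_3)^\sigma\le\sum_j\big(s_j(M_1)s_j(M_2)s_j(M_3)\big)^\sigma.$$
Since $\frac\sigma2+\frac\sigma k+\frac\sigma2=1$, Young's inequality then gives
$$\sum_js_j(M_1M_2M_3)^\sigma\le\frac\sigma2\|M_1\|_F^2+\frac1{k+1}\sum_js_j(M_2)^k+\frac\sigma2\|M_3\|_F^2.\tag{1}$$

The Araki–Lieb–Thirring inequality states that $\operatorname{tr}(HRH)^n\le\operatorname{tr}(H^nR^nH^n)$ for $H,R\succeq0$ and $n\ge1$. So for $0\preceq R\preceq I$,
$$\operatorname{tr}(HRH)^{k/2}\le\operatorname{tr}(H^kR).\tag{2}$$

For $M\succeq0$, let $\|x\|_M^2=\inf\{c\ge0:xx^\top\preceq cM\}$. This equals $x^\top M^\dagger x$ on the range of $M$, and is infinite elsewhere. For a parameter $\kappa>0$, put
$$F(N)=I-(I+\kappa N)^{-1}.$$
The map $F$ is monotone in the semidefinite order, and $F(2N)\preceq2F(N)$. Diagonalizing $N$ and using $1/(1+y)\le1/y$ gives
$$x^\top(I-F(N))x\le\frac{\|x\|_N^2}\kappa,\qquad\|x\|_{F(N)}^2\le x^\top F(N)x+\frac{2\|x\|_N^2}\kappa.\tag{3}$$

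### A.2 The potential

Fix the frame of Proposition 3.5. We maintain a set $G\subseteq Y$ of *good* profiles, initially $Y$. Define
$$\bar w=w\,\mathbf 1_X(w),\qquad\bar p=\frac{p-z}{\rho}\,\mathbf 1_G(p),\qquad\Sigma=\mathbb E\,\bar w^*\bar w^{*\top},\qquad S=\mathbb E\,\bar p^*\bar p^{*\top}.$$
Take a thin singular value decomposition $\Sigma^{1/2}S^{1/2}=UDV^\top$ with $D=\operatorname{diag}(s_j)\succ0$. The potential is
$$\Phi=\operatorname{tr}\Gamma,\qquad\text{where }\Gamma=D^\sigma.$$
Since $|\bar w\cdot\bar p|\le1$, we have $\sum_js_j^2=\operatorname{tr}(\Sigma S)\le1$. Hence $D\preceq I$ and $\Phi\le d$.

Introduce the coordinates
$$a(w)=D^{\sigma/2}U^\top(\Sigma^\dagger)^{1/2}\bar w,\qquad b(p)=D^{1-\sigma/2}V^\top(S^\dagger)^{1/2}\bar p,\qquad\tilde b(p)=D^{\sigma-1}b(p).$$
Whenever $\bar w$ and $\bar p$ lie in the ranges of $\Sigma$ and $S$, we have $a(w)\cdot b(p)=\bar w\cdot\bar p$. This holds almost surely for draws from the posterior. Writing $a,b,\tilde b$ for the values at $(w^*,p^*)$,
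$$\mathbb E\,aa^\top=\Gamma,\qquad\mathbb E\,bb^\top=D^{2-\sigma}\preceq\Gamma,\qquad\mathbb E|\tilde b|^2=\Phi,\qquad|b|\le|\tilde b|.\tag{4}$$

**Lemma A.1.** *Let $G^+\subseteq G$ be chosen before the round, and let $N\succeq0$ be determined by the history after it. Let $\Phi^+$ be the potential after the round, with good set $G^+$. Put $h=\mathbb E[|\tilde b|^2\mathbf 1_{G^+}(p^*)]$. Then*
$$\mathbb E\Phi^+\le\Phi-\frac\sigma2(\Phi-h)-\frac{\mathbb E\operatorname{tr}(\Gamma F(N))}{k+1}+\frac\kappa2\,\mathbb E[a^\top Na].$$

*Proof.* Let $\Sigma_a$ and $S_b$ be the second-moment matrices of $a$ and $b\,\mathbf 1_{G^+}(p^*)$ under the new posterior. The singular values that define $\Phi^+$ are those of the kernel $\bar w\cdot\bar p\,\mathbf 1_{G^+}(p)$ on the product of the new marginals. This kernel equals $a(w)\cdot b(p)\mathbf 1_{G^+}(p)$ almost everywhere. So they are also the nonzero singular values of
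$$\Sigma_a^{1/2}S_b^{1/2}=\underbrace{\Sigma_a^{1/2}(I+\kappa N)^{1/2}}_{M_1}\ \underbrace{(I+\kappa N)^{-1/2}D^{1-\sigma}}_{M_2}\ \underbrace{D^{\sigma-1}S_b^{1/2}}_{M_3}.$$

The tower property gives $\mathbb E\|M_1\|_F^2=\Phi+\kappa\,\mathbb E[a^\top Na]$ and $\mathbb E\|M_3\|_F^2=h$. Since $k(1-\sigma)=\sigma$, inequality (2) gives
$$\sum_js_j(M_2)^k\le\operatorname{tr}\big(\Gamma(I-F(N))\big)=\Phi-\operatorname{tr}(\Gamma F(N)).$$
Substitute these into (1). ∎

### A.3 What one ranking provides

List the good members of the batch in ranked order. Let $y_1,\dots,y_n$ be their $b$-coordinates, and put $y_0=0$. We call this sequence the *chain*, and its consecutive differences *edges*. Define
$$N=\sum_{i=1}^n(y_i-y_{i-1})(y_i-y_{i-1})^\top,$$
$$\tilde N=\sum_{l=0}^{\ell-1}\ \sum_{1\le i\le n/2^l}(y_{i2^l}-y_{(i-1)2^l})(y_{i2^l}-y_{(i-1)2^l})^\top.$$
Let $N'$ and $\tilde N'$ be the same matrices for the shadow ranking.

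**Lemma A.2.** *We have $a^\top Na\le22$ and $a^\top\tilde Na\le22\ell$. For either ranking, $N\preceq\tilde N$ and $\|y_j\|^2_{\tilde N}\le\ell$ for all $j$.*

*Proof.* If $w^*\notin X$, then $a=0$. Otherwise each $a\cdot y_i$ lies in $[-1,1]$. For $i\ge1$, these values become nonincreasing after perturbations of size at most $\eta/\rho\le m^{-1/2}\le\frac14$.

Consider any subsequence of the chain that starts at $y_0$. Its first difference contributes at most $1$ to the quadratic form. The remaining perturbed differences have one sign and total length at most $2.5$. So these differences contribute at most $2(2.5)^2+2m(2m^{-1/2})^2=20.5$. Applying this at each level $l$ proves the first two bounds.

Level $0$ of $\tilde N$ is $N$. By the binary expansion of $j$, the vector $y_j$ is a sum of at most $\ell$ distinct terms among the differences that define $\tilde N$. Cauchy–Schwarz gives $y_jy_j^\top\preceq\ell\tilde N$. ∎

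For $p\in G$, define
$$v(p)=\tfrac12\min_{i:\,q_i\in G}\|b(p)-b(q_i)\|^2_{F(N')},$$
and let $q(p)$ be a minimizing $q_i$. Set $v(p)=\infty$, with $q(p)$ arbitrary, if $p\notin G$, if $\bar p$ is outside the range of $S$, or if the batch has no good member.

**Lemma A.3 (Leave one out).**

1. $\Pr\big[p^*\in G,\ \|b\|^2_{\tilde N'}>4\ell\big]\le4d/m$.
2. $\mathbb E\big[\min\{1,v(p^*)\}\mathbf 1_G(p^*)\big]\le8\,\mathbb E\operatorname{tr}(\Gamma F(N))+(2/\kappa+9)\,d/m$.

*Proof.* Put $q_0=p^*$ and $b_i=b(q_i)$. Extend the shadow ranking to $q_0$, using fresh noise. The $m+1$ indices are then exchangeable.

Let $N^{\rm all}$ be the edge matrix of the chain formed from all $m+1$ policies. Let $N^{-i}$ be the edge matrix after $q_i$ is deleted, so that $N^{-0}=N'$. Each $N^{-i}$ is independent of $q_i$ and has the law of $N$.

Give each edge $x$ of the full chain the leverage $\lambda_x=\|x\|^2_{N^{\rm all}}$. The leverages sum to at most $d$. Call a good index *stable* if its incident edges have total leverage at most $\frac12$. Each edge has two ends, so at most $4d$ good indices are unstable.

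Deleting a stable index $i$ removes its incident edges and may add one new edge. Since $xx^\top\preceq\lambda_xN^{\rm all}$, we get
$$N^{-i}\succeq\tfrac12N^{\rm all},\qquad\text{and hence}\qquad F(N^{\rm all})\preceq2F(N^{-i}).\tag{5}$$

*Part 1.* By exchangeability, index $0$ is good and unstable with probability at most $4d/m$. If it is stable, then $b=y+x$. Here $y$ is a point of the shadow chain, possibly $0$, and $x$ is an edge with $\lambda_x\le\frac12$. By (5), $\|x\|^2_{\tilde N'}\le\|x\|^2_{N'}\le1$. Lemma A.2 now gives $\|b\|_{\tilde N'}\le\sqrt\ell+1\le2\sqrt\ell$.

*Part 2.* Let $v_i$ be the quantity $v(q_i)$ computed from the other $m$ policies. Suppose that $i$ is stable and that its predecessor in the chain is a stable index $j$. This holds for all but at most $8d+1$ good indices. Put $x=b_i-b_j$. By (5), then (3), then (5) again,
$$v_i\le\|x\|^2_{F(N^{\rm all})}\le x^\top F(N^{\rm all})x+\frac{2\lambda_x}\kappa\le4\,b_i^\top F(N^{-i})b_i+4\,b_j^\top F(N^{-j})b_j+\frac{2\lambda_x}\kappa .$$
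Each index precedes at most one other. Therefore
$$\sum_{i\text{ good}}\min\{1,v_i\}\le8\sum_{i=0}^mb_i^\top F(N^{-i})b_i+\frac{2d}\kappa+9d .$$
By independence and (4), each term of the last sum has expectation at most $\mathbb E\operatorname{tr}(\Gamma F(N))$. Divide by $m+1$ and use exchangeability. ∎

### A.4 Proof of Proposition 3.5

Let $T_1=\lceil4(k+1)\log d\rceil$. We may assume $m\ge\max\{16,d\log^2d\}$ and $T\ge2T_1$. Otherwise $\mathcal E(m,T)$ is bounded below by a positive constant, and $u=v=\infty$ works.

**Stage 1: the potential becomes polylogarithmic.** In each of the first $T_1$ rounds, take $\kappa=k^{-1/2}$ and
$$G^+=\Big\{p\in G:\ |\tilde b(p)|^2\le\frac{m\Phi}{16d}\Big\}.$$
By (4) and Markov's inequality, $p^*$ is removed with probability at most $16d/m$.

If $s_j\ge d^{-2}$, then $\tilde b_j^2\le d^{4/(k+1)}b_j^2\le2b_j^2$. If $s_j<d^{-2}$, then $\mathbb E\tilde b_j^2=s_j^\sigma\le1/d$. Hence
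$$\mathbb E\big[|b|^2\mathbf 1_{G^+}(p^*)\big]\ge\frac{h-1}2.$$

Off the exceptional event of Lem. A.3(1), inequality (3) bounds $b^\top(I-F(\tilde N'))b$ by $4\ell/\kappa$. On that event we bound it by $|\tilde b|^2$. This gives
$$\mathbb E\big[b^\top(I-F(\tilde N'))b\,\mathbf 1_{G^+}(p^*)\big]\le\frac{4\ell}\kappa+\frac{4d}m\cdot\frac{m\Phi}{16d}=\frac{4\ell}\kappa+\frac\Phi4 .$$

The matrix $\tilde N'$ is independent of $p^*$ and has the law of $\tilde N$. So by (4),
$$\mathbb E\operatorname{tr}(\Gamma F(\tilde N))\ge\mathbb E\big[b^\top F(\tilde N')b\,\mathbf 1_{G^+}(p^*)\big]\ge\frac{h-1}2-\frac{4\ell}\kappa-\frac\Phi4 .$$

Apply Lemma A.1 to $\tilde N$. Using Lemma A.2, $h\le\Phi$ and $\sigma\ge1/(k+1)$, we obtain
$$\mathbb E\Phi^+\le\Big(1-\frac1{4(k+1)}\Big)\Phi+\frac{16\ell}{\sqrt k}.$$
Initially $\Phi\le d$. After $T_1$ rounds, therefore,
$$\mathbb E\Phi\le C\ell\sqrt k,\qquad\Pr[p^*\in Y\setminus G]\le\frac{16dT_1}m.\tag{6}$$

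**Stage 2: some round makes little progress.** From now on keep $G$ fixed, so that $h=\Phi$, and take $\kappa=\sqrt{d/(km)}$. Lemmas A.1 and A.2, applied to $N$, give in each round
$$\mathbb E\operatorname{tr}(\Gamma F(N))\le(k+1)\big(\mathbb E\Phi-\mathbb E\Phi^++11\kappa\big).$$
At least $T/2$ rounds remain, and the potential is nonnegative. Summing and using (6), we find a round with
$$\mathbb E\operatorname{tr}(\Gamma F(N))\le C\Big(\frac{\ell k^{3/2}}T+k\kappa\Big).\tag{7}$$

In that round, take $v$ and $q$ from A.3. Let $u(w)=\frac12a(w)^\top F(N')a(w)$, with $u(w)=\infty$ if $\bar w$ is outside the range of $\Sigma$. Whenever $u(w)$ and $v(p)$ are finite, Cauchy–Schwarz gives
$$\frac{|w\cdot(p-q(p))|}\rho=\big|a(w)\cdot\big(b(p)-b(q(p))\big)\big|\le2\sqrt{u(w)v(p)}\le u(w)+v(p).$$

Since $N'$ is independent of $w^*$ given the past, $\mathbb E\,u(w^*)=\frac12\mathbb E\operatorname{tr}(\Gamma F(N))$. Add Lemma A.3(2) and the removal probability in (6), and apply (7). The expectation in the proposition is then at most
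$$C\Big(\frac{\ell k^{3/2}}T+k\kappa+\frac d{\kappa m}+\frac{dT_1}m\Big)\le C\,\mathcal E(m,T).$$
The last step uses $k=O(\log d)$, $T_1=O(\log^2d)$ and $m\ge d\log^2d$. ∎

### A.5 Proof of Theorem 3.3

Apply Proposition 3.5 with $X=\Delta_d$, $Y=[-1,1]^d$, $z=0$ and $\rho=1$. Each winner is within $2\eta$ of the best policy in its batch. The output is within $2\eta$ of the best winner. The gap never exceeds $2$, so it is at most
$$2\min\{1,u(w^*)+v(p^*)\}+4\eta.$$
Take expectations and use $\eta\le m^{-1/2}$. ∎

### A.6 Proof of Theorem 3.6

An exact ranking restricts $w^*$ to a convex set. A given pair of policies ties either on a $\mu$-null set or on the whole affine hull of the support of $\mu$. Hence every posterior is log-concave.

We use the degree-one case of the Carbery–Wright inequality. For an affine function $Z$ under a log-concave law, with $\mathbb E|Z|>0$,
$$\Pr\big[|Z|\le s\,\mathbb E|Z|\big]\le C_0s,$$
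where $C_0\ge1$ is an absolute constant.

Put $\beta=\delta/(3L)$ and $\theta=\beta^2/(4C_0)$. Divide the rounds into $L$ phases of $\lfloor T/L\rfloor$ rounds. Our assumptions make the error in Proposition 3.5 at most $\beta\theta/2$ in each phase.

Call the user *served* once some winner has value at least $w^*\cdot p^*$. We show that one phase turns a frame of width $\rho$ into a frame of width $\rho/2$ centered at a winner. Outside an event of probability $3\beta$, if $(w^*,p^*)$ was in the old frame, then it is in the new frame or the user is served.

Take the round and maps from Proposition 3.5, and let
$$X'=\{w\in X:u(w)\le\theta/2\},\qquad Y'=\{p\in Y:v(p)\le\theta/2\}.$$
By Markov's inequality, passing to $X'\times Y'$ loses probability at most $\beta$. On this set, $|w\cdot(p-q(p))|\le\theta\rho$.

Number that round's batch $q_1,\dots,q_m$ in the user's order, and put $Z_j(w)=w\cdot(q_1-q_j)$. For weights consistent with the ranking, $0=Z_1\le Z_2\le\dots\le Z_m$. Let $j$ be the largest index whose mean under the posterior after that round is at most $\beta\rho/4$. Two further events are unlikely:

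- By Markov's inequality, $\Pr[Z_j(w^*)>\rho/4]\le\beta$.
- If $j<m$, Carbery–Wright gives $\Pr[Z_{j+1}(w^*)\le\theta\rho]\le4C_0\theta/\beta=\beta$.

Define the new frame as follows. Its center is $q_1$. Its weights are those in $X'$ that are consistent with the ranking and satisfy $Z_j\le\rho/4$. Its profiles are those $p\in Y'$ for which $q(p)$ has rank at most $j$. Its width is at most $\theta\rho+\rho/4\le\rho/2$.

Outside the three exceptional events, $(w^*,p^*)$ can leave the frame only if $q(p^*)$ has rank greater than $j$. In that case
$$w^*\cdot p^*\le w^*\cdot q_1-Z_{j+1}(w^*)+\theta\rho<w^*\cdot q_1,$$
so the user is served.

Start from the frame of width $1$. After $L$ phases, with probability at least $1-\delta$, either the user is served or $(w^*,p^*)$ lies in a frame of width at most $\varepsilon$ centered at a winner. In both cases the gap is at most $\varepsilon$. ∎

### A.7 Proof of Corollary 3.7

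Let the oracle maximize over $\mathcal P$, and choose $m,T$ as in Theorem 3.3. For every finitely supported population, Algorithm 1 has expected gap at most $\varepsilon$. Fixing its random choices gives a deterministic protocol with the same bound for that population.

There are only finitely many deterministic protocols with this number of rounds and these list sizes, and all gaps are bounded. The minimax theorem therefore gives one distribution over protocols whose expected gap is at most $\varepsilon$ for every $w$. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Proof of Theorem 4.1

Let $n=\lfloor d/2\rfloor$, leaving one reward unused if $d$ is odd. Policies are indexed by $x\in[0,1]^n$, and users by a uniformly random $y\in[0,1]^n$. Their profiles and weights are
$$p(x)=(2x_i-x_i^2,\ 1-x_i^2)_{i\le n},\qquad w(y)=\tfrac1n(y_i,\ 1-y_i)_{i\le n}.$$
Expanding $w(y)\cdot p(x)$ shows that the gap of $x$ for $y$ is $|x-y|^2/n$.

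A ball of radius $\sqrt{n\varepsilon}$ in $\mathbb R^n$ has volume at most $(2\pi e\varepsilon)^{n/2}$. Fix all randomness except $y$. A method with at most $M$ possible outputs then succeeds with probability at most $M(2\pi e\varepsilon)^{n/2}$. So success with probability $1/2$ requires $\log M=\Omega(d\log(1/\varepsilon))$. It remains to bound $M$ in each case.

1. For a fixed portfolio, $M$ is its size.
2. Reveal the position of each new policy in the user's weak order of the earlier ones. This determines all feedback and has at most $2N$ outcomes per run. So $M\le(2N)^N$.
3. One ranking is determined by an arrangement of at most $\binom m2$ hyperplanes in $\mathbb R^n$. Outside a null set it has at most $m^{2n}$ outcomes. So $M\le m^{2nT}$.
4. Each report has at most $m$ outcomes, so $M\le m^T$.

For the last claim, add a policy with zero profile, whose gap is at least $3/4$ for every user. Let the oracle return the optimum with probability $\gamma=800\varepsilon$, and the zero policy otherwise.

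By the count in case 2, there is an $N_0=\Theta(d/\log d)$ with the following property. If at most $N_0$ runs succeed, the output is more than $1/100$ below optimal with probability at least $1/2$. With $N\le N_0/(2\gamma)$ runs, Markov's inequality shows that at most $N_0$ succeed with probability at least $1/2$. The benchmark run succeeds independently with probability $\gamma$. Hence the expected gap is at least $\gamma/400=2\varepsilon$. ∎

### B.2 Proof of Theorem 4.2

Let $n$ be the largest even integer with $2n\le d$, and index the rewards used by $(i,\pm)$ for $i\le n$. Draw $s\in\{+,-\}^n$ uniformly. The instance has two kinds of policies.

- For each set $B$ of $n/2$ pairs, a *decoy* has reward $1$ on both coordinates of each pair in $B$, and reward $0.9$ on the other pairs.
- One *hidden* policy has reward $1$ on each $(i,s_i)$ and reward $0$ elsewhere.

The user puts weight $1/n$ on each $(i,s_i)$. Every decoy has value $0.95$, and the hidden policy has value $1$. The oracle breaks ties in favor of decoys by a fixed rule. Until it returns the hidden policy, the interaction is identical to one with decoys only, which does not depend on $s$.

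Fix a query, and let $\tau$ be the $(n/2)$-th largest total weight of a pair. The best decoy has value at least $1-0.1\tau n/2$.

Among the $n/2$ heaviest pairs, let $K$ count those in which $s$ misses the heavier coordinate, with ties fixed arbitrarily. Then $K\sim\mathrm{Bin}(n/2,\frac12)$, and the hidden policy has value at most $1-\tau K/2$. It is therefore returned only if $K<0.2\cdot n/2$. By Hoeffding's inequality, this has probability at most $e^{-0.09n}$.

So $N$ runs find the hidden policy with probability at most $Ne^{-0.09n}$. If it is not found, the gap is $1/20$. Hence $N\ge\frac12e^{0.09n}$. ∎
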